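# ONE LEVEL IS ENOUGH: HIERARCHICAL NORMALIZING FLOWS EXTRAPOLATE THE CRITICAL ISING MODEL TO EVERY SIZE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Hierarchical normalizing flows trained on a small critical lattice have been observed to stay accurate when one level is copied a few times. This leaves two questions: can local flows of reasonable size fit an interacting critical model at all, and can a level be copied indefinitely? We answer both affirmatively for the 2D Ising model. Our flows have one real variable per site, cells of constant size and a constant number of layers per level. First, a flow with polynomially many parameters matches the critical density on the $L\times L$ torus within a factor $e^{\pm\varepsilon}$ at every configuration. Second, there is a single level, of size polynomial in $1/\varepsilon$, that can be repeated any number of times. The grown flow has log-likelihood error at most $\varepsilon$ per site, and it reproduces the joint law of block spins within $\varepsilon$ at every scale and position, uniformly in $L$. In particular, its magnetization exponent is exactly $1/8$. No locality or convergence of a renormalization map is assumed.

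## 1 INTRODUCTION

A critical system looks alike at all scales, which suggests generating it by applying one local refinement rule again and again. This idea underlies inverse renormalization group (RG) samplers (Ron et al., 2002; Hasenfratz et al., 2026), the stochastic networks of Bény (2013) and the flows of Li & Wang (2018). Anonymous (2027) give it a sharp form. They train an exact-likelihood hierarchy on the $64\times64$ critical Ising model, copy one level four times, and find no loss of accuracy at $1024\times1024$.

Their theory concerns the uniqueness of hierarchies that fit exactly. It does not show that accurate hierarchies exist, or that accuracy survives copying. Other locality guarantees for RG-based generators assume that renormalized interactions are well behaved (Guth et al., 2023; Masuki & Ashida, 2026). Appendix A discusses this work.

There are two obstacles. The first is information. A block of side $r$ interacts with its surroundings through about $4r$ spins, so the obvious exact hierarchy needs $2^{\Theta(r)}$ states per cell. The second is accumulation. The magnetization is of order $L^{-1/8}$. A fixed level that transmits it with relative error $\delta$ is wrong by a constant factor after $1/\delta$ copies, and any constant bias eventually dominates it. We overcome both.

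### 1.1 Contributions

**A polynomial-size fit at criticality.** Local coupling layers with $M$ bins fit the Ising model with log-likelihood error $O(\sqrt{\log M/M})$ per site. The bound holds at every configuration, every size and every $\beta\le\beta_c$.

**Extrapolation without a horizon.** One level of size $\varepsilon^{-O(1)}$, repeated arbitrarily often, keeps the likelihood per site and the block spins of every scale within $\varepsilon$ of the critical model.

## 2 METHOD

**Target.** Let $L=2^n$ and $N=L^2$. Let $\mu$ be the zero-field nearest-neighbor Ising measure on the $L\times L$ torus at inverse temperature $\beta$, with critical value $\beta_c=\frac12\log(1+\sqrt2)$. We model the density
$$p(x)=2^N\mu\big(\operatorname{sign}(x-\tfrac12)\big),\qquad x\in(0,1)^N,$$
under which the spins $\sigma_i=\operatorname{sign}(x_i-\frac12)$ have law $\mu$. Latent variables are uniform. The normal quantile function converts everything to Gaussian coordinates without changing any likelihood ratio.

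**Hierarchical tabular flow.** A *tabular map of size $A$* is a bijection of a unit cube, up to null sets, that cuts the cube into at most $A$ boxes and maps each onto a box by a coordinatewise increasing affine map. The piecewise-linear *coupling maps* of Müller et al. (2019) are examples when their conditioning variables are binned. Such a map changes one coordinate monotonically, with slopes read from a table.

Let $\Lambda_\ell$ be the lattice of dyadic *tiles* of side $2^\ell$. A *layer* applies one tabular map to every cell of a periodic partition of $\Lambda_\ell$ into squares. In the sampling direction, *level* $\ell$ places the field on $\Lambda_{\ell+1}$ at the lower-left sites of the $2\times2$ cells of $\Lambda_\ell$, fills the other sites with latent variables, and applies its layers. This split differs from the Haar split by a fixed orthogonal map of each cell in Gaussian coordinates. A tabular *top map* produces the field on $\Lambda_h$, where $h=n-c$.

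The number $c$, the cell sides and the number of layers per level are bounded by absolute constants. The *size* of a level is the largest size of its maps. We write $q$ for the density of the output.

**Seeds as coarse variables.** The coarse variable of a tile is a number in $(0,1)$ that encodes all of the tile's spins, given those of some neighboring tiles. The rest of the lattice changes the density of this seed by at most a constant factor, at every scale. Each seed can therefore be rounded to one of $M$ values, with $M$ independent of the scale.

**The repeated level.** The repeated level gives every site a clock and a register. The clock selects which of $P$ consecutive levels of a large finite lattice the site imitates. The register records the magnetization lost through rounding and through the wrap-around of the clock. It is eventually paid back into a sparse set of spins, which makes the block magnetization an exact martingale across scales.

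## 3 FIT AND EXTRAPOLATION

Proofs are in Appendix B. Throughout, $C$ denotes an absolute constant whose value may change from line to line.

**Theorem 1 (Polynomial fit).** *Let $0\le\beta\le\beta_c$.*

*(a) For every even $M\ge2$ there is a sequence of levels of size $M^C$, made of coupling maps, with the following property. For every $n\ge c$, the levels $\ell<n-c$ and a top map of size $M^C$ give*
$$\Big|\log\frac{q(x)}{p(x)}\Big|\le CN\sqrt{\frac{\log M}{M}}\qquad\text{for almost every }x.$$

*(b) For $n\ge c$ and $0<\varepsilon<1$ there is a flow of the same layout with $\mathrm{KL}(p\|q)\le\varepsilon$ whose maps are smooth, $(L/\varepsilon)^C$-bi-Lipschitz diffeomorphisms.*

By (a), $M=C(N/\varepsilon)^2\log(N/\varepsilon)$ bins put every importance weight $p/q$ in $[e^{-\varepsilon},e^{\varepsilon}]$.

**Block spins.** A small error per site says nothing about long distances, since independent patches of side $1/\varepsilon$ already have error $O(\varepsilon)$ per site. We therefore also compare the critically normalized block spins
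$$s_j(v)=2^{-15j/8}\sum_{i\in v}\sigma_i,\qquad v\in\Lambda_j.$$
We write $s_j$ for those of $\mu$ and $s'_j$ for those of the flow.

**Theorem 2 (Extrapolation by one level).** *Let $\beta=\beta_c$. For every $\varepsilon\in(0,\frac12)$ there are a top map, a level $\mathcal R$ and finitely many levels $\mathcal B_a,\dots,\mathcal B_0$, all of size at most $\varepsilon^{-C}$, with the following property. The level $\mathcal B_0$ ends with an additional sitewise map on a fixed sublattice. For any $n\ge n_0=a+c+1$, apply the top map, then $n-n_0$ copies of $\mathcal R$, then $\mathcal B_a,\dots,\mathcal B_0$. Then:*

*(a) $|\log q(x)-\log p(x)|\le\varepsilon N$ for almost every $x$.*

*(b) For every $0\le j\le n$ and every square $W\subset\Lambda_j$ of side at most $1/\varepsilon$, the flow and $\mu$ can be coupled so that*
$$\|s'_j(v)-s_j(v)\|_{L^4}\le\varepsilon\qquad\text{for all }v\in W.$$

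**Corollary 3 (Observables).** *Let $\varepsilon$ be small and let $\bar m$ be the mean spin. For all $n\ge n_0$, the law of $L^{1/8}\bar m$ under the grown flow is within $\varepsilon$ of its Ising law in 4-Wasserstein distance. The Binder cumulant is within $C\varepsilon$ of its Ising value, and $C^{-1}\le L^{1/4}\,\mathbb E_q\bar m^2\le C$.*

## 4 DISCUSSION

Locality, invertibility and weight sharing across scales do not limit how far a model of the critical Ising measure can be extrapolated. Errors in local statistics are forgotten at a geometric rate as one descends through the levels. The error in the transmitted magnetization persists, but one extra symbol per site cancels it exactly.

**Limitations.** These are existence theorems with very large constants, and they do not say that training finds such flows.

- The design differs from that of Anonymous (2027). Our cells are larger than $2\times2$, our maps are not equivariant, and our relaxation of the spins is different. The maps in Theorem 2 are only piecewise affine.
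- The level $\mathcal R$ contains a clock and is built using the exponent $1/8$. We do not claim that it is the fixed point of a natural RG map.
- The number $a$ of unrepeated levels depends only on $\varepsilon$, but we give no bound on it.
- Correlations at distance $r$ are controlled after averaging over blocks of side about $\varepsilon r$.

## A RELATED WORK

**Guarantees for multiscale generators.** The closest guarantee is that of Masuki & Ashida (2026). Assuming quasi-locality of the RG-evolved interactions, they approximate a probability flow by velocity fields of range $O(\log(L/\varepsilon))$ in rescaled units. Guth et al. (2023) assume conditional log-concavity. Theorem 1 needs neither hypothesis, has constant range, bounds the number of parameters and controls the density pointwise. Rigorous constructions also exist for free fermions (Haegeman et al., 2018) and for hierarchical spin models (Chen, 2026).

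**Extrapolation.** Hasenfratz et al. (2026) and Bachtis (2026) grow lattices with the help of Monte Carlo updates and validate the result numerically. We know of no earlier proof that one finite local level approximates an interacting critical lattice model uniformly in size.

**Borrowed ideas.** Bounded causal cones come from Vidal (2007), and their stochastic form from Bény (2013). Kim & Swingle (2017) observed that contraction in such cones prevents local errors from accumulating. Erasing and resampling patches resembles Brandão & Kastoryano (2019). Random rounding is a form of soft covering (Wyner, 1975). Lemma B.10 adapts bits-back coding (Townsend et al., 2019). The clock is a Rokhlin tower in the scale direction, synchronized by a voter model.

## B PROOFS FOR SECTION 3

Appendices B.1 to B.4 prove Theorem 1. Appendices B.5 to B.7 prepare and define the repeated level, and Appendix B.8 proves Theorem 2 and Corollary 3.

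### B.1 Notation and cited results

Put $\lambda=2^{-1/8}$. For random vectors indexed by a set $W$, let $\mathcal D$ be the infimum over couplings of $\max_{v\in W}\|X_v-X'_v\|_4$. It satisfies the triangle inequality. For vectors bounded by $A$, we have $\mathcal D\le2A\,\mathrm{TV}^{1/4}$.

Besides textbook inequalities, we use the following results.

- **(F1)** Summing a positive log-supermodular function over some of its coordinates gives a log-supermodular function (Karlin & Rinott, 1980).
- **(F2)** In a finite Ising ferromagnet with arbitrary external fields, $\langle\sigma_o\mid\sigma_v=+\rangle-\langle\sigma_o\mid\sigma_v=-\rangle$ is at most twice the zero-field correlation $\langle\sigma_o\sigma_v\rangle$ (Ding et al., 2023, Theorem 1.1).
- **(F3)** In the critical FK-Ising model, crossing probabilities of rectangles of bounded aspect ratio are bounded away from $0$ and $1$, uniformly in size and boundary condition (Duminil-Copin et al., 2011).
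- **(F4)** At $\beta_c$, the central spin of a box of radius $r$ with plus boundary condition has mean at most $Cr^{-1/8}$ (Chelkak et al., 2015).
- **(F5)** At $\beta_c$ on the torus, $L^{m/8}\,\mathbb E\,\sigma_{\lfloor Ly_1\rfloor}\cdots\sigma_{\lfloor Ly_m\rfloor}$ converges for distinct $y_1,\dots,y_m$. The limit for $m=2$ is asymptotic to a positive multiple of $|y_1-y_2|^{-1/4}$ near the diagonal (Bayraktaroglu & Izyurov, 2025).

### B.2 Preliminary lemmas

**Lemma B.1 (Screening).** *There is an absolute constant $K$ with the following property for $\beta\le\beta_c$. Let $Q$ be a square of side $r$ or $2r$, and let $Q^r$ be its $\ell^\infty$ neighborhood of radius $r$. Fix arbitrary spins on a set $A\subset Q^r\setminus Q$. Then changing the boundary condition outside $Q^r$ changes the probability of each configuration of $Q$ by a factor of at most $K$.*

*Proof.* Let $F(\xi,\eta)$ be the log-partition function with $\sigma_Q=\xi$ and boundary condition $\eta$. It is supermodular by (F1). Hence
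$$G(\xi,\eta)=F(\xi,\eta)-F(\xi,-)-F(-,\eta)+F(-,-)$$
is nondecreasing in both arguments, and $0\le G\le G(+,+)=:4J$. The law of $\xi$ is proportional to $e^{F(\xi,-)+G(\xi,\eta)}$, so it changes by a factor of at most $e^{8J}$.

Contract $Q$ to a vertex $o$ and the outer boundary to a vertex $v$, and regard the spins on $A$ as external fields. The pair $(\sigma_o,\sigma_v)$ then has effective coupling $J$. Add a field at $o$ that cancels its effective field. By (F2), $\tanh J\le\langle\sigma_o\sigma_v\rangle$ at zero field.

By Griffiths' inequality this correlation is largest for $A=\emptyset$ and $\beta=\beta_c$. There it is the FK probability of crossing the annulus with each boundary wired. By (F3) and the FKG inequality, a dual circuit blocks the crossing with probability at least $1/C$. Bounded $r$ is covered by finite energy. So $J\le C$. □

**Lemma B.2 (Scaling limit).** *At $\beta_c$, $\|s_j(v)\|_4\le C$ for all $j\le n$. For fixed $d\ge0$, the vector $(s_j(v))_{v\in\Lambda_j}$ on the torus of side $2^{j+d}$ converges in $\mathcal D$ as $j\to\infty$.*

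*Proof.* Conditioning outside two disjoint boxes and applying (F4) gives $\mathbb E\sigma_x\sigma_y\le C(1+|x-y|)^{-1/4}$. By the Gaussian inequality (Newman, 1975), every higher correlation is at most the sum over pairings of products of two-point functions. Since $|y|^{-1/4}$ is locally integrable, the moments of $s_j(v)$ are bounded by those of a fixed Gaussian. By (F5) and dominated convergence, all mixed moments converge. The limiting moments determine a law, and convergence in law together with convergence of moments gives convergence in $\mathcal D$. □

Cut $(0,1)$ into $M$ equal *bins*. A *codebook* consists of one *codeword* in each bin, and $[y]$ denotes the codeword in the bin of $y$. In a *random* codebook the codewords are independent and uniform in their bins.

**Lemma B.3 (Rounding).** *Let $F(y,w)$ be a Borel function of at most $C$ coordinates with $|F|\le C$. Take at most $C$ independent random codebooks, and round each coordinate of $y$ with one of them. Let each coordinate of $w$ be either a fixed number or the codeword of a prescribed bin. Then for $\delta\ge C/M$,*
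$$\mathbb P\Big(\Big|\int F([y],w)\,dy-\int F(y,w)\,dy\Big|>\delta\Big)\le2e^{-\delta^2M/C}.$$

*Proof.* Condition on $w$. The first integral is an average over tuples of bins. In all but a fraction $C/M$ of the tuples, the bins are distinct and differ from those prescribed for $w$. For such a tuple, the expectation of $F$ is its average over the corresponding box. So the mean of the difference is $O(1/M)$. Each codeword affects the average by $O(1/M)$, and McDiarmid's inequality applies. □

### B.3 An exact hierarchy

Let $r=2^\ell$. A *chart* $\mathcal P$ is a family of disjoint tiles of side $r$ or $2r$, with integer ranks such that touching tiles have different ranks. Contact at a corner counts as touching. The *predecessors* of a tile are the touching tiles of lower rank. A tile is *exposed* if it is not a predecessor of any tile.

Each $Q\in\mathcal P$ has a reference law $\nu_Q$ for its spins. If $Q$ is a single site, $\nu_Q$ is uniform. Otherwise, take the Ising model with plus boundary condition on the concentric square of three times the side. Condition on the spins of the predecessors inside that square, and let $\nu_Q$ be the law of $\sigma_Q$.

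Give each tile a *seed* $u_Q\in(0,1)$. Decode the tiles in order of increasing rank, obtaining $\sigma_Q$ from $u_Q$ by the quantile function of $\nu_Q$ for the lexicographic order. Let $S$ be the union of the tiles, and put
$$\pi_{\mathcal P}(u)=\frac{\mu(\sigma_S)}{\prod_Q\nu_Q(\sigma_Q)},$$
evaluated at the decoded spins. Uniform seeds decode to the law $\prod_Q\nu_Q$. So $\pi_{\mathcal P}$ is a probability density, and under it the decoded spins have their Ising law.

**Lemma B.4 (One move).** *If $Q$ is exposed, then $\pi_{\mathcal P}=f\,\pi_{\mathcal P\setminus Q}$, where $f$ is a probability density in $u_Q$ and $K^{-1}\le f\le K$. Consequently $K^{-|\mathcal P|}\le\pi_{\mathcal P}\le K^{|\mathcal P|}$.*

*Proof.* No other tile uses $Q$ in its decoding, so $f=\mu(\sigma_Q\mid\sigma_{S\setminus Q})/\nu_Q(\sigma_Q)$. This integrates to one over $u_Q$. Every tile that meets $Q^r\setminus Q$ touches $Q$ and is therefore a predecessor. So numerator and denominator are mixtures of laws that have the same fixed spins inside $Q^r$, and Lemma B.1 applies. Single sites are covered by finite energy, after enlarging $K$. Removing the tiles in order of decreasing rank gives the last claim. □

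A *move* adds or removes an exposed tile. We store each seed at the lower-left site, in $\Lambda_\ell$, of its tile. Let $\mathcal P_\ell$ consist of all tiles of side $2^\ell$, ranked $1,\dots,4$ by parity class, and write $\pi_\ell$ for its density. Then $\pi_0=p$.

**Lemma B.5 (One octave).** *There are at most $C$ rounds of moves that lead from $\mathcal P_{\ell+1}$ to $\mathcal P_\ell$. A round consists of the translates of one move with period $64$ in $\Lambda_\ell$, and their densities $f$ depend only on seeds in disjoint $64\times64$ cells. The list of moves does not depend on $\ell$, and the densities do not depend on $L$.*

*Proof.* Raise the ranks of the large tiles to $5,\dots,8$, which changes no predecessors. We split the large tiles one at a time, giving the small tiles their ranks in $\mathcal P_\ell$.

To split $B$, consider the chart after the split. Let $U'$ be the set of tiles reachable from the four quarters of $B$, themselves included, by chains of touching tiles of increasing rank. Let $U$ be $U'$ with the quarters replaced by $B$. Every large tile touching $B$ lies in $U'$, so $U$ is closed under such chains in the chart before the split. Remove $U$ in order of decreasing rank, and then add $U'$ in order of increasing rank. Each step is a move.

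A chain has at most seven steps, so the uncovered region stays within distance $14r$ of $B$. By the Markov property, each $f$ depends only on the spins of tiles within distance $16r$, and not on $L$. Decoding these tiles uses only tiles within distance $30r$. This region has side $62r$. Hence all tiles $B$ in one coset of $64r\mathbb Z^2$ can be split simultaneously, with the same densities. There are $32^2$ such cosets. □

The *top moves* build $\mathcal P_h$ from the empty chart in order of increasing rank. The *exact chain* performs the top moves and then the moves of levels $h-1,\dots,0$. It draws each added seed from $f$ with fresh randomness and forgets each removed seed. By Lemma B.4, its field $u_\ell$ has density $\pi_\ell$. Note that every coordinate of $u_\ell$ is created during level $\ell$.

### B.4 Proof of Theorem 1

Take one codebook for each level, and round every seed with the codebook of the level that created it. For a move with density $f(y\mid w)$, define
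$$Z(w)=\int f([y]\mid[w])\,dy,\qquad g(y\mid w)=\frac{f([y]\mid[w])}{Z(w)}\in[K^{-2},K^2].\tag{B.1}$$
The *table* $g$ depends only on bins.

*Part (a).* Implement an addition by applying the inverse distribution function of $g(\cdot\mid w)$ to the variable at the tile's storage site, which holds no other seed. Implement a removal by applying the distribution function itself. These are coupling maps of size $M^C$.

Along a trajectory, an addition multiplies the density by $g$ and a removal divides it by $g$. By Lemma B.4 and induction, the density at a chart $\mathcal P$ equals $\pi_{\mathcal P}([u])$ times one factor $Z^{\pm1}$ for each earlier move. Since $M$ is even, $\pi_0([x])=p(x)$. Therefore
$$\Big|\log\frac{q(x)}{p(x)}\Big|\le\sum_{\text{moves}}|\log Z|\le K\sum_{\text{moves}}|Z-1|.$$

Level $\ell$ and the top moves at $h=\ell$ involve at most $M^C$ distinct normalizers. Choose the codebooks at random, and set $\delta_\ell=C\sqrt{(\ell+1)\log M/M}$. By Lemma B.3, these normalizers are all within $\delta_\ell$ of one, except with probability $2^{-\ell-2}$. So some choice of codebooks works for all $\ell$. Level $\ell$ has at most $CN4^{-\ell}$ moves, and summing gives (a).

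*Part (b).* Choose $M$ so that the bound in (a) is at most $\varepsilon/2$. Extend each table by reflection at $0$ and $1$, and convolve it in every variable with an even smooth bump of radius $\zeta/M$. The result is still a conditional density with values in $[K^{-2},K^2]$. It gives smooth $CM/\zeta$-bi-Lipschitz coupling maps. The density and its distribution function are unchanged unless some argument is within $\zeta/M$ of a bin boundary.

Every intermediate density of the unsmoothed flow is within a factor $e$ of a function of the bins, and $p\le eq$. So for $x\sim p$, the probability that one of the $CN$ seeds on its trajectory is that close to a boundary is at most $CN\zeta$. Outside this event the two flows give $x$ the same density. Both log-densities, and $\log p$, are bounded by $CN$ everywhere. Thus $\mathrm{KL}\le\varepsilon/2+CN^2\zeta$, and we take $\zeta=\varepsilon/(CN^2)$. □

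### B.5 Forgetting and conditional magnetization

From now on $\beta=\beta_c$. The *table chain* is the exact chain with $g$ in place of $f$.

The *past* of a set of variables consists of all variables used, directly or indirectly, in drawing them. Every level has bounded range, and distances halve from one level to the next. So the past of a square of side $w$ in $\Lambda_i$ has side at most $w2^{i-\ell}+C$ at level $\ell$. We fix $c$ so large that $2^c$ exceeds ten times this constant and all the bounded ranges and periods below.

**Lemma B.6 (Forgetting).** *Run the exact chain, or the table chain, from two arbitrary fields at level $i+D$. If $D\ge\log_2w+C\log(1/\theta)$, with $\theta<\frac12$, then the two laws of $u_i$ on a square of side $w$ are within $\theta$ in total variation.*

*Proof.* At each level above $i+\log_2w$, the past contains at most $C$ variables. Their joint conditional density is at least $K^{-2C}$. The two runs can therefore be made to agree on them with probability at least $K^{-2C}$. Once they agree, they can be kept equal on the past at all finer levels. □

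Let $m_\ell(v)$ be the expectation of $s_\ell(v)$ when the exact chain starts from $u_\ell$. It is a local function of $u_\ell$, it has period $64$ in $v$, and it does not depend on $L$. For every starting field,
$$\mathbb E\big[\operatorname{avg}_{w\subset v}m_\ell(w)\mid u_{\ell+1}\big]=\lambda\,m_{\ell+1}(v),\qquad v\in\Lambda_{\ell+1}.\tag{B.2}$$
For a field $H_\ell$ on $\Lambda_\ell$ and $v\in\Lambda_j$ with $j\ge\ell$, put
$$X_\ell[H](v)=\lambda^{\ell-j}\operatorname{avg}_{w\in\Lambda_\ell,\,w\subset v}H_\ell(w).$$
Thus $X_0[m]=s_j$.

**Lemma B.7 (Martingale increments).**

*(a) $|m_\ell|\le B$ for an absolute constant $B$.*

*(b) In any chain of bounded-range stochastic levels, let $H_\ell$ and $H_{\ell+1}$ be local functions of the state, bounded by $C$, that satisfy (B.2). Then $\|X_\ell[H]-X_{\ell+1}[H]\|_4\le C2^{-7(j-\ell)/8}$ for $j>\ell$.*

*Proof.* (a) The case $\ell=0$ is trivial. Otherwise the past of $s_\ell(v)$ in level $\ell-1$ contains at most $C$ variables. So changing $u_\ell$ changes the law of $s_\ell(v)$ by a factor of at most $K^{2C}$. Hence $|m_\ell(v)|\le K^{2C}\,\mathbb E_\mu|s_\ell(v)|$, which is bounded by Lemma B.2.

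(b) Given the state at level $\ell+1$, the difference is $\lambda^{\ell-j}$ times an average of $4^{j-\ell-1}$ bounded, centered terms with bounded range of dependence. Expanding the fourth power bounds the $L^4$ norm of this average by $C2^{\ell-j}$. □

In particular, for the exact chain and $i\le\min(j,h)$,
$$\|s_j-X_i[m]\|_4\le C2^{-7(j-i)/8}.\tag{B.3}$$

### B.6 Codebooks that are accurate at every level

Put $\delta=M^{-1/4}$. In the table chain, $m_\ell$ is always evaluated at the rounded seeds.

**Lemma B.8 (Uniform codebooks).** *For $M\ge C$ and any finite set of levels, there are codebooks such that the following hold at each of these levels $\ell$.*

*(i) All normalizers of level $\ell$, and of the top moves at $h=\ell$, are within $\delta$ of one.*

*(ii) The table chain satisfies (B.2) up to an error $C\delta$, for every input.*

*(iii) Consider the removal, during level $\ell$, of a seed $y$ inherited from $u_{\ell+1}$. Fix the other inherited arguments of $f$ at any codewords. Then $|\int f([y]\mid w)\,dy-1|\le\delta$, except on a set of the remaining, unrounded arguments of Lebesgue measure at most $e^{-1/\delta}$.*

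*Proof.* Take random codebooks. For (i), apply Lemma B.3 to each normalizer.

For (ii), apply it to $\operatorname{avg}_wm_\ell(w)$ times the product of the densities $f$ in its past within level $\ell$, holding the input at codewords. The exact integral is $\lambda m_{\ell+1}(v)$. By (i), dividing by the normalizers costs a further $C\delta$.

For (iii), apply it to each fixed value of the unrounded arguments, and then use Fubini's theorem and Markov's inequality.

The probability of any failure at level $\ell$ is at most $M^Ce^{1/\delta}e^{-\sqrt M/C}<1/12$. This event depends only on codebooks $\ell$ and $\ell+1$, so the Lovász local lemma completes the proof. □

**Lemma B.9 (Return to the exact chain).** *Use these codebooks on a torus with $h\le i+D$. Let $T=C4^D$ bound the number of moves and tiles at levels $\ge i-1$, and suppose that $T\delta\le1/C$. Run the table chain down to level $i$.*

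*If $i=0$, the spins are within $CT\delta$ of $\mu$ in total variation. If $i\ge1$, applying level $i-1$ of the exact chain to $[u_i]$ gives a law within $CT\delta$ of $\pi_{i-1}$.*

*Proof.* Let $\kappa$ be the uniform measure on codebook $i$. Adding or forgetting a seed contributes a factor $Z^{\mp1}$. By induction, the law of $[u_i]$ is therefore within a factor $e^{\pm CT\delta}$ of the measure $\pi_i\,d\kappa^{\otimes\Lambda_i}$. This settles the case $i=0$.

For the successive charts $\mathcal Q_t$ of level $i-1$, let $\omega_t$ be $\pi_{\mathcal Q_t}$ times a product measure. The factor is $\kappa$ for inherited seeds and Lebesgue measure for the others. The first $\omega_t$ is the measure just mentioned, and the last is $\pi_{i-1}$.

An exact addition sends $\omega_t$ to $\omega_{t+1}$, and so does forgetting a seed that was not inherited. Forgetting an inherited seed sends $\omega_t$ to $Z\omega_{t+1}$, where $Z$ is the integral in (iii). Write $\|\cdot\|$ for the total variation norm. By (iii) and Lemma B.4,
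$$\|Z\omega_{t+1}-\omega_{t+1}\|\le\delta\|\omega_{t+1}\|+K^{T+1}e^{-1/\delta}\le\delta(\|\omega_{t+1}\|+1).$$
It follows that $\|\omega_t\|+1\le(1+\delta)(\|\omega_{t+1}\|+1)$, so all masses are bounded. Markov kernels contract this norm, and the at most $T$ errors add up. □

### B.7 The repeated level

We describe the flow as a *program* acting on symbols that take at most $M$ values. Each level receives a bounded number of symbols per coarse site and leaves a bounded number per fine site. In between, it executes a bounded number of periodic rounds of two local instructions. One *draws* a new symbol with positive probabilities $\alpha(y\mid w)$. The other *drops* a symbol, using positive probabilities $\alpha(y\mid w)$ as its code. Level $0$ leaves one bin per site.

**Lemma B.10 (Programs are flows).** *Every program is realized by a flow of size $M^C$ with one real variable per site. The symbols have the law prescribed by the draws, the final symbols are the bins of $x$, and*
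$$q(x)=M^N\prod_{\rm draws}\alpha\Big/\prod_{\rm drops}\alpha$$
*along the run that leads to $x$.*

*Proof.* To *pop* a symbol from $z\in(0,1)$ with probabilities $\alpha$, cut $(0,1)$ into intervals of lengths $\alpha(y)$, record the interval containing $z$, and rescale that interval to $(0,1)$. This is a bijection that multiplies the density by $\alpha(y)$. If $z$ is uniform, then $y$ has law $\alpha$ and the remainder is uniform and independent of $y$. To *push* is the inverse operation.

Each $2\times2$ cell has one inherited real and three latent ones. First pop the incoming symbols from the inherited real. Draws pop from the first latent real, and drops push onto the second. Between instructions, the live symbols are kept on the third. At the end, push each outgoing symbol onto the real of its own site. The top map is treated in the same way.

All storage uses uniform probabilities, so its factors cancel, except for the final $M^N$. Each instruction is a bounded composition of pops and pushes in a bounded region, so it is a tabular map of size $M^C$. □

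In this realization, anything pushed onto a site just before its outgoing symbols stays directly beneath the outgoing symbols at all finer levels.

**Parameters.** We may assume that $\varepsilon$ is small. Choose, in this order,
$$k=\lceil2\log_2(1/\varepsilon)\rceil,\qquad w_0=\lceil1/\varepsilon\rceil4^k,\qquad\theta=\varepsilon^{20},$$
$$D=\lceil C\log(1/\theta)\rceil,\qquad T=C4^D,\qquad P=\lceil2T/\theta\rceil.$$
Take the least even $M$ with $\delta\le\theta/(CTP)$. Then $M\le\varepsilon^{-C}$.

Next take $b\ge D$ so large that, for each $d\le D+c$, the laws in Lemma B.2 with $j\ge b$ are within $\theta$ of one another in $\mathcal D$. One more lower bound on $b$ appears below. Set $a=b+P$, and use Lemma B.8 for all levels up to $a+P$.

For $\ell\ge k$, the state $Y_\ell$ gives each site a bin and a register, and also a clock if $\ell>b$. Level $\ell$ draws them as follows, and then drops all other symbols with the uniform code.

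**Clocks.** Clocks take values in $\{1,\dots,P\}$ for $\ell>a$, and in $\{1,\dots,P,*\}$ for $b<\ell\le a$. A site $w$ chooses as its *source* one of the nine sites of $\Lambda_{\ell+1}$ within distance one of the tile containing it, uniformly at random. Its clock $\tau(w)$ is the clock of the source minus one, with these conventions:

- for $\ell>a$, $1\mapsto P$;
- for $\ell\le a$, $1\mapsto *$ and $*\mapsto *$.

With probability $\delta$ the site instead makes an *error* and takes a uniform value. For $\ell\le b$ all clocks are read as $*$.

The site *imitates* level $\iota(w)=a+\tau(w)$, or level $\iota(w)=\ell$ if $\tau(w)=*$. Its *shift* is $\iota(w)-\ell$.

**Bins.** Perform the additions of Lemma B.5. An addition stored at $w$ uses the table of level $\iota(w)$. This is well defined because all levels have the same list of moves. Let $\hat m_\ell(w)$ be the function $m_{\iota(w)}(w)$, evaluated on the nearby bins with codebook $\iota(w)$.

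**Registers.** For $v\in\Lambda_{\ell+1}$, define the *defect*
$$d(v)=\lambda\hat m_{\ell+1}(v)-\mathbb E\big[\operatorname{avg}_{w\subset v}\hat m_\ell(w)\mid Y_{\ell+1}\big].$$
It is a local function of $Y_{\ell+1}$. Always $|d|\le2B$. For $\ell<b$, Lemma B.8(ii) gives $|d|\le C\delta$.

For $w\subset v$, we draw the register $\rho_\ell(w)$ with conditional mean $\bar\rho=\lambda\rho_{\ell+1}(v)+d(v)$. It takes values in a symmetric grid of $M$ equally spaced points spanning $[-B_\ell,B_\ell]$, where
$$B_\ell=\frac{2B}{0.95-\lambda}\quad(\ell\ge b),\qquad B_\ell=\frac{\lambda B_{\ell+1}+C\delta}{0.95}\quad(\ell<b).$$
Then $|\bar\rho|\le0.95B_\ell$. With probability $\delta$ the register is uniform on the grid. Otherwise it is an unbiased rounding of $\bar\rho/(1-\delta)$ to an adjacent grid point. Thus $\mathbb E|\rho_\ell-\bar\rho|\le C\delta$. Since $\lambda<0.95$, we can take $b$ so large that $B_k\le C\delta$.

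By construction, $H_\ell=\hat m_\ell+\rho_\ell$ is bounded by $C$ and satisfies, exactly,
$$\mathbb E\big[\operatorname{avg}_{w\subset v}H_\ell(w)\mid Y_{\ell+1}\big]=\lambda H_{\ell+1}(v).\tag{B.4}$$
The rules for $\ell>a$ depend on neither $\ell$ nor $n$. They define $\mathcal R$.

**Top map.** Draw a uniform master clock in $\{1,\dots,P\}$. Every site copies it, with error probability $\delta$. Draw the bins with the tables of the top moves at the imitated levels, and draw the registers with mean zero.

**Paying back the register.** The levels $\ell<k$ run the table chain, and drop each removed bin with its table as the code. For $v\in\Lambda_k$, let $e(v)$ and $\bar\sigma(v)$ be the resulting conditional means, given $Y_k$, of the block spin of $v$ and of its lower-left spin.

Summing Lemma B.8(ii) over the levels gives $|e-\hat m_k|\le C\lambda^{-k}\delta$. Hence $\gamma=2^{15k/8}(H_k-e)$ satisfies
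$$|\gamma|\le C4^k\delta\le\tfrac12\theta K^{-2}.$$
By (B.1), $|\bar\sigma|\le1-K^{-2}$.

At the end of level $k$, each $v$ draws a *mark*. It consists of a flag that is raised with probability $\theta$, and an independent sign with mean $\bar\sigma+\gamma/\theta$. The register is then dropped, and the mark is dropped by pushing it beneath the bin of $v$, both with the uniform code.

The final sitewise map acts on $2^k\mathbb Z^2$, where the marks lie. If the flag is raised, it exchanges the output spin with the sign of the mark. This map permutes intervals of equal length. It changes the conditional mean of that spin by exactly $\gamma$, so
$$\mathbb E[s'_k(v)\mid Y_k]=H_k(v).\tag{B.5}$$

**Lemma B.11 (Synchronization).** *Let $V\subset\Lambda_i$, $i\le h$, be a square of side at most $w_0+C$. With probability at least $1-2\theta$, all sites in the past of $V$ at levels $i,\dots,\min(i+D,h)$ have the same shift. Moreover, $\|\rho_\ell(w)\|_4\le C\theta^{1/4}$ for all $\ell\ge k$ and all $w$.*

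*Proof.* Give the sites at levels $\le b$ fictitious sources chosen by the same rule, and follow the lines of sources upward. At level $i+D$ and above, the lines from the past of $V$ lie in a set of bounded diameter.

With probability at least $1/C$, these lines merge within $C$ steps. Indeed, they may all choose the containing tile until they lie in a $2\times2$ square, and then choose a common source. So, except with probability $\theta$, they have merged by level $i+2D$ or have reached the master clock. The past contains at most $T$ sites up to that level.

By induction, every clock takes each numerical value with probability at most $1/P$. The shift of a site can differ from that of its source in only three cases:

- the source shows $1$;
- the site makes an error;
- the site is at level $b$ and its source does not show $*$.

The third case requires an error in one of the $P$ preceding steps of the line. The total probability of a difference at some site is therefore at most $T(1/P+(P+1)\delta)\le\theta$. This proves the first claim.

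Apply it to a bounded neighborhood of the four quarters of $v$. Condition on $Y_{\ell+1}$ and on the clocks of level $\ell$. When the shifts agree, Lemma B.8(ii) shows that the conditional mean of $\operatorname{avg}_w\hat m_\ell(w)$ is within $C\delta$ of $\lambda\hat m_{\ell+1}(v)$. Hence $\mathbb E|d(v)|\le C\theta$, and
$$\mathbb E|\rho_\ell(w)|\le\lambda\,\mathbb E|\rho_{\ell+1}(v)|+C\theta.$$
Iterating from the top gives $\mathbb E|\rho_\ell|\le C\theta$. Since registers are bounded, the $L^4$ bound follows. □

### B.8 Proof of Theorem 2 and Corollary 3

*Part (a).* We use Lemma B.10. The top map and the levels $\ge k$ execute at most $CN4^{-k}$ instructions, each with probabilities at least $M^{-C}$.

Below level $k$ the probabilities are $g/M$, and there are $N-|\Lambda_k|$ more draws than drops. As in Appendix B.4, their contribution times $M^N$ telescopes to
$$M^{|\Lambda_k|}\,\frac{\pi_0([u_0])}{\pi_k([u_k])}\,e^{O(\delta N)}.$$
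Here $|\log\pi_k|\le C|\Lambda_k|$ by Lemma B.4. The final map preserves Lebesgue measure and changes at most $|\Lambda_k|$ spins. Therefore
$$|\log q-\log p|\le CN(\delta+4^{-k}\log M)\le\varepsilon N.$$

*Part (b) for $j<2k$.* The spins under $W$ lie in a square $V$ of side at most $w_0$. The levels below $D\le b$ use their own tables. Apply Lemma B.6 to the table chain and to the exact chain, in each case passing to the torus of side $2^{D+c}$. On that torus apply Lemma B.9.

Before the final map, the spins in $V$ are then within $C\theta$ of their Ising law in total variation. The final map changes them with probability at most $w_0^2\theta$. Since $|s_j|\le\lambda^{-2k}$,
$$\mathcal D(s'_j,s_j)\le C\lambda^{-2k}(w_0^2\theta)^{1/4}\le C\varepsilon^2.$$

*Part (b) for $j\ge2k$.* Put $i=j-k$, $h'=\min(i+D,h)$ and $n'=h'+c$. Since $c\le k\le D$, we have $k\le i\le h$ and $0\le n'-j\le D+c$. We compare vectors indexed by $W$ in five steps. Each costs at most
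$$C\big(2^{-3k/4}+\lambda^{-k}\theta^{1/4}\big)\le C\varepsilon^{3/2}$$
in $\mathcal D$. Total variation bounds are applied only to vectors bounded by $C\lambda^{-k}$.

*Step 1: from the output to level $i$.* Given $Y_k$, the terms $s'_k-H_k$ are centered by (B.5). They are bounded by $C\lambda^{-k}$ and have bounded range of dependence. As in Lemma B.7(b),
$$\|s'_j-X_k[H]\|_4\le C\lambda^{-k}2^{-7(j-k)/8}\le C2^{-3k/4}.$$
By (B.4) and Lemma B.7(b), we may replace $X_k[H]$ by $X_i[H]$. By the register bound in Lemma B.11, we may then replace $X_i[H]$ by $X_i[\hat m]$.

*Step 2: to a table chain.* The clocks evolve independently of the randomness used for the bins. Condition on them. By Lemma B.11, except with probability $2\theta$, the past of $X_i[\hat m]$ up to level $h'$ has a single shift $t$. The exceptional event costs $C\lambda^{-k}\theta^{1/4}$, by Lemma B.2 and an independent coupling.

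Otherwise this past is drawn with the tables of levels $i+t,\dots,h'+t$. Compare it with the table chain on the torus of side $2^{n'+t}$, regarding $W$ as a window at level $j+t$.

- If $h'=h$, then $X_i[\hat m]$ has exactly the law of $X_{i+t}[m]$ in that chain.
- If $h'<h$, the past embeds in that torus by reduction of coordinates, and Lemma B.6 bounds the total variation distance by $\theta$.

*Step 3: to the Ising model on that torus.* Apply one exact level to the rounded seeds. By (B.2) and Lemma B.7(b), we may replace $X_{i+t}[m]$ by $X_{i+t-1}[m]$. By Lemma B.9, the law of the latter is within $CT\delta\le\theta$ of its law in the exact chain. By (B.3), we may then replace it by the Ising block spins $s_{j+t}$ on the torus of side $2^{n'+t}$.

*Step 4: removing the shift.* If $t\ne0$, the clocks at level $i$ are numerical, so $i>b$ and $i+t>a$. By the choice of $b$, we may pass to $s_j$ on the torus of side $2^{n'}$.

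*Step 5: restoring the size.* If $n'<n$, Lemma B.6 shows that the laws of $X_i[m]$ in the exact chains on the tori of sides $2^{n'}$ and $2^n$ are within $\theta$. Apply (B.3) on both tori.

The bounds are uniform in $t$, and the final law does not depend on $t$. We can therefore mix the couplings over the clocks. This gives $\mathcal D(s'_j,s_j)\le C\varepsilon^{3/2}<\varepsilon$. □

*Proof of Corollary 3.* Take $j=n$ in Theorem 2(b), so that $s_n=L^{1/8}\bar m$. By Lemma B.2, the second and fourth moments of $s_n$ and $s'_n$ differ by at most $C\varepsilon$. By (F5) and Fatou's lemma, $\mathbb E_\mu s_n^2$ is bounded below. The Binder cumulant is $1-\mathbb Es_n^4/(3(\mathbb Es_n^2)^2)$, and all three claims follow. □
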